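# Short Proofs for Oblivious Subspace Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Camaño, Epperly, Meyer, and Tropp proved that the standard sketching algorithms for low-rank approximation and least squares are accurate whenever the test matrix is an *oblivious subspace injection* (OSI). They also showed that three families of structured random matrices are OSIs.

This paper gives simpler proofs of both results. The algorithmic guarantees follow from one chain of norm inequalities, with no error formula to derive or import. The guarantees for the SparseStack and SparseRTT matrices follow from Cauchy–Schwarz and one differential inequality, which replace Gaussian comparison and Stahl's theorem. Short direct arguments also cover Khatri–Rao matrices.

## 1 Introduction

A sketching algorithm learns about a large matrix $A$ from its product $A\Omega$ with a thin random test matrix. The product is cheap when $\Omega$ is structured, but structure makes the algorithm harder to analyze. Camaño, Epperly, Meyer & Tropp [1] divide the analysis in two. Their main theorem says that a one-sided condition on $\Omega$ makes the algorithms accurate. Their other theorems verify this condition for specific test matrices. We reprove both parts at full strength.

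### 1.1 Matrix computations with OSIs

Throughout, $\mathbb F\in\{\mathbb R,\mathbb C\}$.

**Definition 1.1 (OSI [1, Def. 1.2]).** Let $r\le\min\{d,k\}$ and $\alpha\in(0,1]$. A random matrix $\Omega\in\mathbb F^{d\times k}$ is an *$(r,\alpha)$-OSI* if it has two properties.

1. **Isotropy.** $\mathbb E\|\Omega^*x\|_2^2=\|x\|_2^2$ for every $x\in\mathbb F^d$.
2. **Injectivity.** Given an $r$-dimensional subspace $\mathcal V$, the event that $\|\Omega^*x\|_2^2\ge\alpha\|x\|_2^2$ for all $x\in\mathcal V$ has probability at least $19/20$.

Here is the main theorem, together with its least-squares companion.

**Theorem 1.2 (OSIs: Error bounds [1, Thms. 1.3 and 1.4]).** *Fix $A\in\mathbb F^{n\times d}$ and $r\le\min\{n,d\}$. Let $\Omega\in\mathbb F^{d\times k}$ be an $(r,\alpha)$-OSI. Put $Y:=A\Omega$ and $\Gamma:=1+20/\alpha\le 21/\alpha$. Each of (a)–(c) holds with probability at least $9/10$, and (d) holds with probability at least $4/5$.*

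**(a) Randomized SVD.** *If $P$ is the orthogonal projector onto $\operatorname{range}(Y)$, then*
$$\|A-PA\|_{\rm F}^2\le\Gamma\min_{\operatorname{rank}B\le r}\|A-B\|_{\rm F}^2 .$$

**(b) Nyström.** *If $A$ is psd, then*
$$\|A-Y(\Omega^*Y)^\dagger Y^*\|_*\le\Gamma\min_{\operatorname{rank}B\le r}\|A-B\|_* .$$

**(c) Sketch-and-solve.** *Fix $B\in\mathbb F^{n\times m}$. If $\Psi\in\mathbb F^{n\times p}$ is a $(d,\alpha)$-OSI and $\tilde X$ minimizes $\|\Psi^*(AX-B)\|_{\rm F}$, then*
$$\|A\tilde X-B\|_{\rm F}^2\le\Gamma\min_X\|AX-B\|_{\rm F}^2 .$$

**(d) Generalized Nyström.** *If $\Psi\in\mathbb F^{n\times p}$ is a $(k,\alpha)$-OSI independent of $\Omega$, then*
$$\|A-Y(\Psi^*Y)^\dagger\Psi^*A\|_{\rm F}^2\le\Gamma^2\min_{\operatorname{rank}B\le r}\|A-B\|_{\rm F}^2 .$$

The proof in [1] imports the error decomposition of Halko et al. [2, Thm. 9.1], derives a second error formula for least squares, and estimates the pseudoinverse that appears in both. The later analysis of the randomized SVD by Townsend & Wang [3, Prop. 4.2] imports the same decomposition.

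Our proof omits all three steps. For (a), it uses the fact that the residual $A-PA$ annihilates $\Omega$, in the manner of null-space arguments in compressed sensing [4]. The argument for (c) is a variant of standard least-squares reasoning; compare [5] and [3, Sec. 5]. The reductions that give (b) and (d) are known [6, 7] and are also used in [1].

### 1.2 Three families of OSIs

Most of the mathematical difficulty in [1] lies in checking the hypothesis of Theorem 1.2.

**Definition 1.3 (Structured test matrices).** All random choices below are independent, and each $\varrho_i$ is a uniform sign.

- A *CountSketch* $\Phi\in\mathbb R^{d\times b}$ has rows $\varrho_i\mathbf e_{s_i}^*$, with $s_i$ uniform on $\{1,\dots,b\}$. A *SparseStack* is $\Omega=\zeta^{-1/2}[\Phi_1\ \cdots\ \Phi_\zeta]$, where the blocks are iid CountSketches. Thus $k=b\zeta$.
- A *SparseRTT* is $\Omega=DFS$. Here $D$ is a diagonal matrix of signs, and $F$ is a unitary Walsh–Hadamard, cosine, or Fourier transform, so $|F_{ij}|^2\le2/d$. The $k$ columns of $S$ are iid copies of $\sqrt{d/(k\xi)}\,(\varrho_i\chi_i)_{i=1}^d$, where $\chi$ is the indicator of a uniformly random set of $\xi$ coordinates.
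- A *Khatri–Rao matrix* is $\Omega=k^{-1/2}[\omega_1\ \cdots\ \omega_k]$. Each $\omega_j$ is a Kronecker product of $\ell$ independent copies of a random vector $\nu\in\mathbb F^{d_0}$ with $\mathbb E[\nu\nu^*]=I$.

In every case $\mathbb E[\Omega\Omega^*]=I$, so only injectivity needs proof.

**Theorem 1.4 (Structured OSIs [1, Thms. 1.7, 1.10, 1.12, 5.1, 5.2]).**

**(a)** *A SparseStack is an $(r,1/2)$-OSI for some $k=\mathcal O(r)$ and $\zeta=\mathcal O(\log r)$. Forming $A\Omega$ then costs $\mathcal O(\operatorname{nnz}(A)\log r)$ operations.*

**(b)** *A SparseRTT is an $(r,1/2)$-OSI for some $k=\mathcal O(r)$ and $\xi=\mathcal O((1+r^{-1}\log d)\log r)$. If $r\ge\log d$, forming $A\Omega$ costs $\mathcal O(nd\log r)$ operations.*

**(c)** *If $\mathbb E|\langle\nu,a\rangle|^4\le \mathrm C_\nu$ for all unit vectors $a$, then a Khatri–Rao matrix is an $(r,1/2)$-OSI for some $k=\mathcal O(\mathrm C_\nu^\ell r)$.*

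**(d)** *If $\mathbb F=\mathbb R$ and $\mathbb P\{|\langle\nu,a\rangle|\le t\}\le Mt$ for all unit vectors $a$ and all $t>0$, then a Khatri–Rao matrix with $k=3r$ is an $(r,\mathrm c\,(4M)^{-2\ell})$-OSI.*

Section 5.3 checks that (d) includes every base distribution in [1, Thm. 5.2].

The original proofs of (a) and (b) use Tropp's Gaussian comparison theorem [8], which depends on Stahl's solution of the BMV conjecture. They then need spectral estimates for the Gaussian models. Part (c) rests on results of Oliveira [9] and Meyer & Avron [10]. Part (d) rests on VC theory and a small-ball theorem for tensors due to Hu & Paouris [11].

Stronger results for the SparseStack have since appeared. Tropp [12] improved the dependence on the distortion, again by Gaussian comparison. Heidary [13] proved the two-sided Nelson–Nguyen conjecture through a coupling and a series of operator estimates. Beretta et al. [14] obtained constant injectivity at sparsity $\mathcal O(\sqrt{\log r})$ by a much longer argument. We do not reprove the last two results.

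### 1.3 Positivity in place of Gaussian comparison

Parts (a) and (b) of Theorem 1.4 follow from one inequality, which we prove from first principles.

**Theorem 1.5 (Psd averages: Minimum eigenvalue).** *Let $W$ be a random $r\times r$ psd matrix that takes finitely many values and has $\mathbb EW=I$. Suppose that $\sigma,v>0$ satisfy*
$$\mathbb E\|(W-I)u\|_2^2\le\sigma^2\|u\|_2^2\quad\text{and}\quad \mathbb E|\operatorname{Tr}(M(W-I))|^2\le v^2\|M\|_{\rm F}^2\tag{1.1}$$
*for all $u\in\mathbb C^r$ and $M\in\mathbb C^{r\times r}$. Fix $\delta\in(0,1)$, and put $L:=\log(r/\delta)$. For iid copies $W_1,\dots,W_m$ of $W$, with probability at least $1-\delta$,*
$$\lambda_{\min}\Big(\frac1m\sum_{i=1}^mW_i\Big)\ge1-5\sqrt{\frac{\sigma^2+v^2L}{m}}-\frac{L}{2m}.$$

The logarithm multiplies $v^2$ but not $\sigma^2$, which is why we reach $k=\mathcal O(r)$. This role of $v$ was identified by Bandeira et al. [15].

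The proof treats a random matrix as a multiplication operator and splits off a creation operator. This viewpoint appears in Heidary's paper [13] and in the work of Bandeira et al. [16] on matrix concentration. In particular, our Lemma 6.1 is an analogue of [13, Lem. 4.1], with whole summands in place of single entries.

The step that shortens the argument is an exponential weight that shrinks over time. It allows us to use only the bound $W\succeq0$, so no moment beyond the second enters. The device is adapted from Gross's proof of hypercontractivity [17] and the Combes–Thomas estimate [18].

### 1.4 Outline

Section 2 proves Theorem 1.2. Sections 3–5 prove Theorem 1.4, one family at a time. Section 6 proves Theorem 1.5 and does not depend on Sections 2–5.

### 1.5 Notation

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. "Psd" means positive semidefinite. The letters $\mathrm c,\mathrm C$ denote positive universal constants. Inside $\mathcal O(\cdot)$, read $\log r$ as $\log(2r)$.

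The columns of $Q\in\mathbb F^{d\times r}$ always form an orthonormal basis of the subspace $\mathcal V$. The injectivity event is then $\lambda_{\min}(Q^*\Omega\Omega^*Q)\ge\alpha$.

## 2 Error bounds via OSIs

### 2.1 Basic observation: A small sketch forces a small matrix

**Lemma 2.1.** *Let $\Omega\in\mathbb F^{d\times k}$ be an $(r,\alpha)$-OSI. Fix a subspace $\mathcal V$ of dimension at most $r$ and a matrix $E$ with $d$ rows. With probability at least $9/10$, every matrix $Z$ with columns in $\mathcal V$ obeys the implication*
$$\|\Omega^*Z\|_{\rm F}\le\|\Omega^*E\|_{\rm F}\quad\Longrightarrow\quad\|Z\|_{\rm F}^2+\|E\|_{\rm F}^2\le\Gamma\|E\|_{\rm F}^2 .$$

*Proof.* Consider the chain
$$\alpha\|Z\|_{\rm F}^2\le\|\Omega^*Z\|_{\rm F}^2\le\|\Omega^*E\|_{\rm F}^2\le20\|E\|_{\rm F}^2 .$$
Injectivity on an $r$-dimensional subspace containing $\mathcal V$ gives the first inequality for all $Z$ at once. Isotropy and Markov's inequality give the last. Each fails with probability at most $1/20$. ∎

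### 2.2 Randomized SVD

*Proof of Theorem 1.2(a).* Let $A_r$ be a rank-$r$ truncated SVD of $A$. Put
$$E:=(A-A_r)^*\quad\text{and}\quad Z:=A_r^*(I-P).$$
The columns of $Z$ lie in $\mathcal V:=\operatorname{range}(A_r^*)$, and the columns of $E$ are orthogonal to $\mathcal V$. Moreover,
$$(A-PA)^*=Z+E(I-P).$$
Since $PA\Omega=A\Omega$, the matrix $\Omega^*$ annihilates the left side. Hence $\|\Omega^*Z\|_{\rm F}=\|\Omega^*E(I-P)\|_{\rm F}\le\|\Omega^*E\|_{\rm F}$. Pythagoras and Lemma 2.1 give
$$\|A-PA\|_{\rm F}^2\le\|Z\|_{\rm F}^2+\|E\|_{\rm F}^2\le\Gamma\|E\|_{\rm F}^2 .$$
By Eckart–Young, $\|E\|_{\rm F}$ is the optimal rank-$r$ error. ∎

### 2.3 Nyström approximation

*Proof of Theorem 1.2(b).* The orthogonal projector onto the range of $A^{1/2}\Omega$ is $P'=A^{1/2}\Omega(\Omega^*A\Omega)^\dagger\Omega^*A^{1/2}$. So the Nyström residual is the psd matrix $A^{1/2}(I-P')A^{1/2}$, whose nuclear norm is $\|(I-P')A^{1/2}\|_{\rm F}^2$. Part (a), applied to $A^{1/2}$, bounds this by $\Gamma\sum_{i>r}\lambda_i(A)$. The sum of trailing eigenvalues is the optimal nuclear-norm error. ∎

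### 2.4 Sketch-and-solve

*Proof of Theorem 1.2(c).* Let $X_\star$ solve the unsketched problem. Put $E:=B-AX_\star$ and $Z:=A(\tilde X-X_\star)$. By optimality of $\tilde X$, the matrix $\Psi^*Z$ is the orthogonal projection of $\Psi^*E$ onto $\operatorname{range}(\Psi^*A)$. Hence $\|\Psi^*Z\|_{\rm F}\le\|\Psi^*E\|_{\rm F}$.

The columns of $E$ are orthogonal to $\operatorname{range}(A)$, so $\|A\tilde X-B\|_{\rm F}^2=\|Z\|_{\rm F}^2+\|E\|_{\rm F}^2$. Apply Lemma 2.1 to $\Psi$ with $\mathcal V=\operatorname{range}(A)$. ∎

### 2.5 Generalized Nyström approximation

*Proof of Theorem 1.2(d).* The matrix $\tilde X=(\Psi^*Y)^\dagger\Psi^*A$ minimizes $\|\Psi^*(YX-A)\|_{\rm F}$. Conditional on $\Omega$, part (c) gives $\|A-Y\tilde X\|_{\rm F}^2\le\Gamma\|A-PA\|_{\rm F}^2$. Apply (a), and add the two failure probabilities. ∎

## 3 SparseStack test matrices

### 3.1 Second moments

One calculation serves both the SparseStack and the SparseRTT.

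**Lemma 3.1 (Random signs: Second moments).** *Let $G=(g_{ij})$ be a random real psd $d\times d$ matrix that takes finitely many values. Assume that $\mathbb Eg_{ii}=1$, that $\mathbb Eg_{ij}^2\le\beta$ for $i\ne j$, and that the vector $(g_{ii})_i$ has covariance matrix $\preceq\gamma I$. Suppose that the rows $q_i^*$ of $Q$ satisfy $\|q_i\|_2^2\le\mu$.*

*Draw iid signs $\varrho_i$, independent of $G$. Then $W:=\sum_{i,j}\varrho_i\varrho_jg_{ij}\,q_iq_j^*$ is psd, has mean $I$, and satisfies (1.1) with*
$$\sigma^2=2\beta r+\gamma\mu\quad\text{and}\quad v^2=2\beta+\gamma\mu .$$

*Proof.* Positivity is inherited from $G$, and $\mathbb EW=\sum_iq_iq_i^*=I$. Put $m_{ij}:=q_i^*Mq_j$, so that $\sum_{i,j}|m_{ij}|^2=\|M\|_{\rm F}^2$. Expand
$$\operatorname{Tr}(M(W-I))=\sum_i(g_{ii}-1)m_{ii}+\sum_{i<j}\varrho_i\varrho_jg_{ij}(m_{ij}+m_{ji}).$$
The constant $1$ and the products $\varrho_i\varrho_j$ for $i<j$ are orthonormal. Therefore
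$$\mathbb E|\operatorname{Tr}(M(W-I))|^2\le\gamma\sum_i|q_i^*Mq_i|^2+2\beta\|M\|_{\rm F}^2 .\tag{3.1}$$
The sum is at most $\mu\sum_i\|Mq_i\|_2^2=\mu\|M\|_{\rm F}^2$, which gives $v^2$. For $\sigma^2$, take $M=u\mathbf e_j^*$ in (3.1) and sum over $j=1,\dots,r$:
$$\mathbb E\|(W-I)u\|_2^2\le\gamma\sum_i|q_i^*u|^2\|q_i\|_2^2+2\beta r\|u\|_2^2\le(\gamma\mu+2\beta r)\|u\|_2^2 .\qquad∎$$

### 3.2 Proof of Theorem 1.4(a)

The matrix $Q^*\Omega\Omega^*Q$ is the average of $\zeta$ iid copies of $W=Q^*\Phi\Phi^*Q$. Lemma 3.1 applies with $g_{ij}=\mathbb 1\{s_i=s_j\}$, $\beta=1/b$, and $\gamma=0$. By Theorem 1.5, with probability at least $1-\delta$,
$$\lambda_{\min}(Q^*\Omega\Omega^*Q)\ge1-5\sqrt{\frac{2(r+L)}{k}}-\frac L{2\zeta},\qquad L=\log(r/\delta).$$
The right side is at least $1-\varepsilon$ when
$$\zeta\ge L/\varepsilon\quad\text{and}\quad k\ge200(r+L)/\varepsilon^2 .\tag{3.2}$$
Take $\varepsilon=1/2$, $\delta=1/20$, $\zeta=\lceil2L\rceil$, and $b=\lceil800(r+L)/\zeta\rceil$. The operation count holds because each row of $\Omega$ has $\zeta$ nonzero entries. ∎

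## 4 SparseRTT test matrices

As in [1, 19], we first show that the randomized transform makes all rows of the basis short.

### 4.1 Incoherence

The proof below uses the familiar device of linearizing a square with a Gaussian vector; see [20].

**Lemma 4.1 (Randomized transforms: Row norms).** *With probability at least $39/40$, every row of $F^*DQ$ has squared norm at most $\mu:=8(r+\log(40d))/d$.*

*Proof.* Write $D=\operatorname{diag}(\varrho)$. The adjoint of row $i$ is $K\varrho$, where $K:=Q^*\operatorname{diag}(F\mathbf e_i)$. Regard $K$ as a real $2r\times d$ matrix; it satisfies $\|K\|_2^2\le2/d$. For an independent standard normal vector $g\in\mathbb R^{2r}$, the bound $\cosh t\le \mathrm e^{t^2/2}$ gives
$$\mathbb E\,\mathrm e^{d\|K\varrho\|_2^2/8}=\mathbb E\,\mathrm e^{\sqrt d\,\langle g,K\varrho\rangle/2}\le\mathbb E\,\mathrm e^{d\|K^{\sf T}g\|_2^2/8}\le\mathbb E\,\mathrm e^{\|g\|_2^2/4}=2^r .$$
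Apply Markov's inequality and a union bound over the $d$ rows. ∎

### 4.2 Proof of Theorem 1.4(b)

Put $L:=\log(40r)$, and choose
$$k:=\lceil500(r+L)\rceil\quad\text{and}\quad\xi:=\min\{d,\lceil d\mu L/r\rceil\}.$$
Condition on a matrix $D$ for which the conclusion of Lemma 4.1 holds. The matrix $U:=F^*DQ$ has orthonormal columns, and $Q^*\Omega\Omega^*Q=U^*SS^*U$. This is the average of $k$ iid matrices of the form in Lemma 3.1, with $U$ in place of $Q$ and $g_{ij}=\chi_i\chi_j/p$, where $p:=\xi/d$.

For $i\ne j$, we have $p_2:=\mathbb E[\chi_i\chi_j]=p\,(\xi-1)/(d-1)\le p^2$. Thus we may take $\beta=1$. Also,
$$\operatorname{Cov}(\chi)=(p-p_2)I-(p^2-p_2)\mathbf 1\mathbf 1^*\preceq pI .$$
So we may take $\gamma=1/p$ when $\xi<d$, and $\gamma=0$ when $\xi=d$. In both cases $\gamma\mu\le r/L$, whence $\sigma^2+v^2L\le4(r+L)$. Theorem 1.5 shows that, with probability at least $39/40$,
$$\lambda_{\min}(Q^*\Omega\Omega^*Q)\ge1-10\sqrt{\frac{r+L}k}-\frac L{2k}\ge\frac12 .$$
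The total failure probability is at most $1/20$.

The operation count is the one in [1, Sec. 4.2]. When $r\ge\log d$, the matrix $S$ has $k\xi=\mathcal O(r\log r)$ nonzero entries. Any $s\ge2$ prescribed outputs of the transform can be computed in $\mathcal O(d\log s)$ operations [21, 22]. Since $r\le d$, each row of $A\Omega$ costs $\mathcal O(d\log r)$. ∎

## 5 Khatri–Rao test matrices

Let $\omega$ be a Kronecker product of $\ell$ independent copies of $\nu$. The vectors $x_i:=Q^*\omega_i$ are iid and isotropic in $\mathbb F^r$. We need a lower bound on $k^{-1}\sum_i|\langle x_i,u\rangle|^2$ that holds for all unit vectors $u$.

### 5.1 Moments of Kronecker products

For $q=4$, the next lemma is in [10]. The case $q=-1/2$ replaces the small-ball theorem of [11].

**Lemma 5.1 (Kronecker products: Moments).** *Let $q\in\{4,-1/2\}$. If $\mathbb E|\langle\nu,a\rangle|^q\le K$ for all unit vectors $a$, then $\mathbb E|\langle\omega,u\rangle|^q\le K^\ell$ for all unit vectors $u$.*

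*Proof.* Write $\omega=\nu\otimes\omega'$ and $u=\sum_jc_j\,\mathbf e_j\otimes u_j$. Here the $u_j$ are unit vectors, the sum runs over indices with $c_j>0$, and $\sum_jc_j^2=1$. Condition on $\omega'$ to apply the hypothesis, and then use the convexity of $t\mapsto t^{q/2}$:
$$\mathbb E|\langle\omega,u\rangle|^q\le K\,\mathbb E\Big(\sum_jc_j^2|\langle\omega',u_j\rangle|^2\Big)^{q/2}\le K\sum_jc_j^2\,\mathbb E|\langle\omega',u_j\rangle|^q .$$
Induct on $\ell$. ∎

### 5.2 Constant injectivity

A standard truncation argument suffices here; compare [23, Thm. 14.12]. It uses one textbook tool.

**Imported Theorem 5.2 (Symmetrization and contraction [24, Lem. 6.3 and Thm. 4.12]).** *Let $x_1,\dots,x_k$ be independent integrable random vectors, and let $f$ range over a bounded set of real-valued, real-linear functionals. If $\varphi:\mathbb R\to\mathbb R$ is $\lambda$-Lipschitz and $\varphi(0)=0$, then, for independent signs $\varrho_i$,*
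$$\mathbb E\sup_f\Big|\sum_i\big(\varphi(f(x_i))-\mathbb E\varphi(f(x_i))\big)\Big|\le4\lambda\,\mathbb E\sup_f\Big|\sum_i\varrho_if(x_i)\Big| .$$

*Proof of Theorem 1.4(c).* Put $h:=\mathrm C_\nu^\ell$ and $\varphi(t):=\min\{t^2,h\}$. This function is $2\sqrt h$-Lipschitz, and $\varphi(t)\ge t^2-t^4/(4h)$. For a unit vector $u$, define
$$T_u(x):=\varphi(\operatorname{Re}\langle x,u\rangle)+\varphi(\operatorname{Im}\langle x,u\rangle)\le|\langle x,u\rangle|^2 .$$
Lemma 5.1 gives $\mathbb ET_u(x_i)\ge3/4$. Applying Imported Theorem 5.2 to each of the two terms,
$$\mathbb E\sup_{\|u\|_2=1}\Big|\frac1k\sum_i\big(T_u(x_i)-\mathbb ET_u(x_i)\big)\Big|\le\frac{16\sqrt h}k\,\mathbb E\Big\|\sum_i\varrho_ix_i\Big\|_2\le16\sqrt{\frac{hr}k}.$$
If $k\ge1280^2hr$, Markov's inequality shows that the supremum exceeds $1/4$ with probability at most $1/20$. ∎

### 5.3 Proportional embedding dimension

We replace VC theory by a count of polytope vertices. This is a sample compression argument in the sense of Littlestone & Warmuth [25].

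*Proof of Theorem 1.4(d).* The hypothesis gives $\mathbb E|\langle\nu,a\rangle|^{-1/2}\le\int_0^\infty\min\{1,Ms^{-2}\}\,\mathrm ds=2\sqrt M$. Put $\eta:=1/1280$ and $\tau:=\eta^2(4M)^{-\ell}$. By Lemma 5.1 and Markov's inequality,
$$\mathbb P\{|\langle x_i,w\rangle|\le\tau\}\le\eta\quad\text{for each fixed $w$ with }\|w\|_2\ge1.\tag{5.1}$$
The finite negative moment also shows that $x_i$ avoids each fixed proper subspace almost surely. So any $r$ of the $x_i$ are linearly independent, almost surely.

Suppose that a unit vector $u$ satisfies $k^{-1}\sum_i\langle x_i,u\rangle^2<\tau^2/3$. Since $k=3r$, the set $J:=\{i:|\langle x_i,u\rangle|\le\tau\}$ has at least $2r$ elements. The polytope
$$\{w\in\mathbb R^r:|\langle x_i,w\rangle|\le\tau\text{ for all }i\in J\}$$
is bounded and contains $u$, so it has a vertex $w$ with $\|w\|_2\ge1$. This vertex solves $\langle x_i,w\rangle=\pm\tau$ for $i$ in a set $J_1$ of $r$ indices. It also satisfies $|\langle x_i,w\rangle|\le\tau$ for $i$ in a disjoint set $J_2$ of $r$ indices.

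There are at most $4^k=64^r$ choices of $J_1$, its signs, and $J_2$. For a fixed choice, $w$ is a function of $(x_i:i\in J_1)$. So (5.1) bounds the probability that $\|w\|_2\ge1$ and the inequalities on $J_2$ all hold by $\eta^r$. The total probability is at most $(64\eta)^r\le1/20$, and we may take $\alpha=\tau^2/3$. ∎

It remains to check the three classes of isotropic base distributions in [1, Thm. 5.2]. Only one-dimensional marginals of $\nu$ are involved.

- **Independent entries with densities at most $M_0$.** Each unit marginal has density at most $\sqrt2M_0$ [26, Thm. 1.2]. Take $M=2\sqrt2M_0$.
- **Log-concave.** A linear marginal with second moment one satisfies $\mathbb P\{|\langle\nu,a\rangle|\le t\}\le\mathrm Ct$ [27, Thm. 8].
- **Uniform on the sphere of radius $\sqrt{d_0}$.** Write a standard normal vector as $g=R\nu$, where $R$ is independent of $\nu$ and $\mathbb ER^2=1$. Since $\mathbb P\{R\le\sqrt2\}\ge1/2$, we get $\mathbb P\{|\langle\nu,a\rangle|\le t\}\le2\,\mathbb P\{|g_1|\le\sqrt2\,t\}\le3t$.

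Because $\ell\ge1$, the injectivity $\mathrm c(4M)^{-2\ell}$ is at least $(\mathrm CM)^{-2\ell}$, which is the form stated in [1].

## 6 The minimum eigenvalue: Proof of Theorem 1.5

Put $X_i:=W_i-I$ and $X:=\sum_{i=1}^mX_i$. We will bound $\mathbb E\operatorname{Tr}\mathrm e^{-2\theta X}$ for a suitable $\theta>0$.

### 6.1 Step 1: Split the sum

Consider the finite-dimensional Hilbert space of $\mathbb C^r$-valued functions of $(X_1,\dots,X_m)$, with inner product $\langle f,g\rangle:=\mathbb E[f^*g]$ and norm $\|f\|$. Random matrices act on this space by multiplication.

Let $\mathbb E_i$ average over $X_i$ alone, and put $\Delta_i:=1-\mathbb E_i$. These operators are commuting orthogonal projectors. Define
$$\mathsf N:=\sum_i\Delta_i,\qquad\mathsf C:=\sum_iX_i\mathbb E_i,\qquad\mathsf B:=\sum_i\Delta_iX_i\Delta_i .$$
Because $X_i$ is centered, $\mathbb E_iX_i\mathbb E_i=0$ as an operator. Hence $X_i\mathbb E_i=\Delta_iX_i\mathbb E_i$, and $X=\mathsf C+\mathsf C^*+\mathsf B$.

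Next, $\mathrm e^{s\mathsf N}=\prod_j(\mathbb E_j+\mathrm e^s\Delta_j)$, and the factors with $j\ne i$ commute with $X_i$. Conjugating each term, we find that
$$\mathrm e^{s\mathsf N}X\mathrm e^{-s\mathsf N}=\mathrm e^s\mathsf C+\mathrm e^{-s}\mathsf C^*+\mathsf B\quad\text{for }s\in\mathbb R.\tag{6.1}$$
Positivity enters only once. Since $X_i\succeq-I$,
$$\langle f,\mathsf Bf\rangle\ge-\sum_i\|\Delta_if\|^2=-\langle f,\mathsf Nf\rangle .\tag{6.2}$$

### 6.2 Step 2: Bound the creation operator

**Lemma 6.1.** *For every $f$, we have $\|\mathsf Cf\|^2\le m\sigma^2\|f\|^2+mv^2\langle f,\mathsf Nf\rangle$.*

*Proof.* We first dualize the second condition in (1.1). For a scalar function $h$ of $X_i$, put $M:=\mathbb E_i[hX_i]$. Then $\|M\|_{\rm F}^2=\mathbb E_i[(\Delta_ih)\operatorname{Tr}(M^*X_i)]$, so Cauchy–Schwarz gives
$$\|\mathbb E_i[hX_i]\|_{\rm F}^2\le v^2\,\mathbb E_i|\Delta_ih|^2 .\tag{6.3}$$

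Now expand $\|\mathsf Cf\|^2=\sum_{i,j}\langle X_i\mathbb E_if,X_j\mathbb E_jf\rangle$. Since $\mathbb E_if$ is independent of $X_i$, each diagonal term is at most $\sigma^2\|\mathbb E_if\|^2\le\sigma^2\|f\|^2$.

For $i\ne j$, freeze all variables except $X_i$ and $X_j$. Then $y:=\mathbb E_if$ depends only on $X_j$, while $z:=\mathbb E_jf$ depends only on $X_i$. In coordinates, independence yields
$$\mathbb E_i\mathbb E_j[y^*X_iX_jz]=\sum_{a,b,c}\mathbb E_j\big[\bar y_a(X_j)_{bc}\big]\cdot\mathbb E_i\big[z_c(X_i)_{ab}\big].$$
By Cauchy–Schwarz over $(a,b,c)$ and (6.3), the modulus of this sum is at most
$$v^2\big(\mathbb E_j\|\Delta_jy\|_2^2\big)^{1/2}\big(\mathbb E_i\|\Delta_iz\|_2^2\big)^{1/2}.$$
Average over the frozen variables, and use Cauchy–Schwarz again:
$$|\langle X_i\mathbb E_if,X_j\mathbb E_jf\rangle|\le v^2\|\Delta_j\mathbb E_if\|\,\|\Delta_i\mathbb E_jf\|\le v^2\|\Delta_jf\|\,\|\Delta_if\| .$$
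The off-diagonal terms therefore total at most $v^2(\sum_i\|\Delta_if\|)^2\le mv^2\langle f,\mathsf Nf\rangle$. ∎

Set $\kappa^2:=m(\sigma^2+v^2L)$. The lemma implies that $\|\mathsf Cf\|^2\le\kappa^2(\|f\|^2+L^{-1}\langle f,\mathsf Nf\rangle)$. Consequently,
$$2|\langle f,\mathsf Cf\rangle|\le\kappa\|f\|^2+\kappa^{-1}\|\mathsf Cf\|^2\le2\kappa\|f\|^2+\frac\kappa L\langle f,\mathsf Nf\rangle .\tag{6.4}$$

### 6.3 Step 3: Shrink the weight

Both (6.2) and (6.4) lose a multiple of $\langle f,\mathsf Nf\rangle$. The derivative of a shrinking weight will cancel these losses. Choose $\theta:=(1+2\kappa/L)^{-1}$. For a deterministic unit vector $u\in\mathbb C^r$, define
$$f_t:=\mathrm e^{(1-t)\mathsf N}\mathrm e^{-t\theta X}u\quad\text{for }t\in[0,1].$$
Since $\mathsf Nu=0$, the endpoints are $f_0=u$ and $f_1=\mathrm e^{-\theta X}u$. Differentiate using (6.1), and then apply (6.2), (6.4), and $\cosh(1-t)\le2$:
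$$\begin{aligned}\frac12\frac{\mathrm d}{\mathrm dt}\|f_t\|^2&=-\langle f_t,\mathsf Nf_t\rangle-2\theta\cosh(1-t)\operatorname{Re}\langle f_t,\mathsf Cf_t\rangle-\theta\langle f_t,\mathsf Bf_t\rangle\\&\le4\theta\kappa\|f_t\|^2+\big(\theta(1+2\kappa/L)-1\big)\langle f_t,\mathsf Nf_t\rangle\\&=4\theta\kappa\|f_t\|^2 .\end{aligned}$$
Integration gives $\mathbb E\|\mathrm e^{-\theta X}u\|_2^2\le\mathrm e^{8\theta\kappa}$. Sum over an orthonormal basis to obtain
$$\mathbb E\,\mathrm e^{-2\theta\lambda_{\min}(X)}\le\mathbb E\operatorname{Tr}\mathrm e^{-2\theta X}\le r\,\mathrm e^{8\theta\kappa}.$$
By Markov's inequality, except with probability $r\mathrm e^{-L}=\delta$,
$$\lambda_{\min}(X)\ge-4\kappa-\frac L{2\theta}=-5\kappa-\frac L2 .$$
Since $m^{-1}\sum_iW_i=I+X/m$, this is Theorem 1.5. ∎

## 7 Conclusion

The OSI error bounds require only a comparison between the norms of two sketches. The injectivity of the SparseStack and the SparseRTT requires only positivity and second moments of the summands. The same proof yields (3.2), which is the lower half of the Nelson–Nguyen guarantee, previously obtained by other methods in [12, 13].

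## References

1. C. Camaño, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189.
2. N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
3. A. Townsend and C. Wang. Oblivious subspace injection is not enough for relative error. arXiv:2604.10215.
4. A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22, 2009.
5. P. Drineas, M. W. Mahoney, S. Muthukrishnan, and T. Sarlós. Faster least squares approximation. *Numer. Math.* 117, 2011.
6. A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *J. Mach. Learn. Res.* 17, 2016.
7. K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
8. J. A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578.
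9. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.
10. R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. arXiv:2309.04952.
11. X. Hu and G. Paouris. Small ball probabilities for simple random tensors. arXiv:2403.20192.
12. J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
13. D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
14. L. Beretta, S. Bombari, M. Glasgow, R. A. Meyer, K. Shin, and D. P. Woodruff. Optimal injectivity of the SparseStack. arXiv:2611.12867.
15. A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
16. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
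17. L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1975.
18. J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
19. J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3, 2011.
20. D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.
21. H. V. Sorensen and C. S. Burrus. Efficient computation of the DFT with only a subset of input or output points. *IEEE Trans. Signal Process.* 41, 1993.
22. N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.* 42, 2009.
23. M. J. Wainwright. *High-Dimensional Statistics.* Cambridge University Press, 2019.
24. M. Ledoux and M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
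25. N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Manuscript, 1986.
26. M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.*, 2015.
27. A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
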